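# Linear convergence of proximal ALM on nonconvex quadratic programs: a proof by linear algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Hermans, Themelis and Patrinos for the proximal augmented Lagrangian method behind the solver QPALM. On every feasible and lower bounded quadratic program, convex or not, the accepted iterates converge $R$-linearly to a stationary point. The original proof uses the Luo–Tseng error bound, estimates on the Moreau envelope, Lipschitz stability of parametric quadratic programs, and the convergence theory of the method of multipliers. We replace these by weak duality and one fact about linear equations: an approximate solution is close to an exact one. No boundedness assumption or constraint qualification is needed.

## 1. Introduction

The subject of this paper is the quadratic program

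$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x):=\tfrac12x^\top Qx+q^\top x\qquad\text{subject to } Ax\in C, \tag{QP}
$$

with $Q$ symmetric but possibly indefinite, $A\in\mathbb R^{m\times n}$, and $C\subseteq\mathbb R^m$ a box or, more generally, a polyhedron. Hermans, Themelis and Patrinos [10] solve (QP) with a proximal augmented Lagrangian method (ALM). Their main theorem [10, Thm. 2.6] gives $R$-linear convergence to a stationary point whenever the optimal value is finite. The recent solver PDNQP takes its guarantees from the same analysis [5, §2.4]. The difficulty is that neither the feasible set nor the sublevel sets need be bounded, so even the existence of a cluster point has to be proved. Earlier convergence proofs for nonconvex QPs mostly follow one of two routes.

The first uses the error bound of Luo and Tseng [13, 14], which controls the distance to the set of stationary points by a residual. It gives linear rates for feasible descent methods [14], for DC algorithms [18, 6], of which the exact proximal point (PP) method is one, and for a proximal method of multipliers [20]. This is the route of [10]. It covers unbounded problems, but much of the work lies in the error bound.

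The second uses the Łojasiewicz inequality with exponent $1/2$, which gives linear rates for PP iterations [1]. For QPs, such inequalities were obtained by Forti and Tesi on a hypercube [9] and by Forti, Nistri and Quincampoix under affine constraints [8]. Li and Pong derive a general version from the Luo–Tseng bound [12, Cor. 5.2]. These inequalities are local, so they apply only once a cluster point is known to exist; see the discussion in [6, §1].

We use an inequality of the second kind that holds uniformly over the feasible set. Its proof is short because we compare a point with a critical point of $f$ on the *affine hull* of its face, and *do not require that critical point to be feasible*. Only linear equations are then involved. Working face by face is not new: it underlies the classical fact that a QP has finitely many stationary values (cf. [13, Lem. 3.1]), and it is an instance of the projection formula of [3]. The closest argument we know is that of Chen, Pan and Qi [4], who use it to compute local exponents on the sphere.

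### 1.1. Contributions

The two theorems proved here are those of [10]. Our contribution is a simpler proof, in three parts.

1. Linear convergence of inexact PP [10, Thm. 2.5] follows from the inequality just described and one scalar recursion. This removes the Luo–Tseng bound, the Moreau envelope, and the preparatory results [10, Thm. 2.2 and Lem. 2.3].

2. The ALM iterates are turned into inexact PP iterates by rounding them to feasible points, using the pigeonhole principle. This removes the results on parametric QPs and polyhedral mappings that [10] takes from [15, 7].

3. Termination of the inner loops follows from weak duality. This removes the appeal to the convergence theorem of [16].

### 1.2. Notation

For a symmetric matrix $M\succ0$ we write $\|x\|_M^2=\langle x,Mx\rangle$. The pseudoinverse of a matrix $H$ is $H^\dagger$, and a subscript $J$ selects the rows indexed by $J$. For a closed convex set $S$, the indicator function is $\iota_S$ and the normal cone at $x\in S$ is

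$$
N_S(x)=\{v\mid\langle v,w-x\rangle\le0\ \ \forall w\in S\},
$$

with $N_S(x)=\emptyset$ for $x\notin S$. A sequence $(x^k)$ converges *$R$-linearly* to $x^\star$ if $\|x^k-x^\star\|=O(\theta^k)$ for some $\theta\in(0,1)$.

### 1.3. Stationarity and proximal mapping

Let $\Omega\subseteq\mathbb R^n$ be a nonempty polyhedron, and put

$$
\varphi:=f+\iota_\Omega,\qquad \partial\varphi(x):=\nabla f(x)+N_\Omega(x).
$$

Since $f$ is smooth and $\Omega$ is convex, this set is both the regular and the limiting subdifferential of $\varphi$. A point $x$ is *stationary* if $0\in\partial\varphi(x)$. For a fixed symmetric $M\succ0$, which is $\Sigma_{\mathsf x}^{-1}$ in [10], let

$$
\operatorname{prox}_\varphi(x):=\operatorname*{argmin}_{w\in\Omega}\big\{f(w)+\tfrac12\|w-x\|_M^2\big\}.
$$

This set is nonempty if $f$ is bounded below on $\Omega$. The first-order optimality condition reads

$$
\bar x\in\operatorname{prox}_\varphi(x)\quad\Longrightarrow\quad M(x-\bar x)\in\partial\varphi(\bar x). \tag{1.1}
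$$

If $Q+M\succ0$, the minimization is convex and the converse holds as well.

### 1.4. Paper outline

Section 2 states the algorithm. Section 2.1 treats inexact PP iterations, and Section 2.2 deduces the main result, Theorem 2.6. Section 3 concludes. None of the proofs relies on a cited result.

## 2. Proximal ALM

The method of [10] keeps a proximal center $\hat x^k$ fixed and applies ALM steps to the regularized problem. It moves the center when the constraint violation is small enough.

> **Algorithm 1** (Proximal ALM [10, Alg. 1]).
>
> **Require:** $\hat x^0\in\mathbb R^n$, $y^0\in\mathbb R^m$; $\delta_0,\varepsilon_0>0$; $\rho\in(0,1)$; symmetric matrices $\Sigma_0\succeq\Sigma_{\min}\succ0$ and $M\succ0$ with $B:=Q+M\succ0$.
>
> For $k=0,1,\dots$
>
> 1. Find $x^{k+1}$ such that $\|d^k\|\le\delta_k$, where
> $$
> \begin{aligned}
> z^{k+1}&:=\operatorname*{argmin}_{z\in C}\|Ax^{k+1}+\Sigma_k^{-1}y^k-z\|_{\Sigma_k}^2,\\
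> r^k&:=Ax^{k+1}-z^{k+1},\\
> y^{k+1}&:=y^k+\Sigma_kr^k,\\
> d^k&:=\nabla f(x^{k+1})+A^\top y^{k+1}+M(x^{k+1}-\hat x^k).
> \end{aligned}
> $$
> 2. If $\|r^k\|_{\Sigma_k}\le\varepsilon_k$, *accept*: set $\hat x^{k+1}=x^{k+1}$, and choose $\Sigma_{k+1}\succeq\Sigma_{\min}$ and $0<\varepsilon_{k+1}\le\rho\varepsilon_k$. Otherwise set $\hat x^{k+1}=\hat x^k$ and $\varepsilon_{k+1}=\varepsilon_k$, and choose $\Sigma_{k+1}\succeq\Sigma_k$.
> 3. Choose $0\le\delta_{k+1}\le\rho\delta_k$.

In [10], $C$ is a box and $\Sigma_k$ is diagonal, so the weighted projection in step 1 is the Euclidean one. Step 1 can always be carried out, because $d^k$ is the gradient at $x^{k+1}$ of the differentiable, strongly convex function

$$
x\mapsto f(x)+\tfrac12\|x-\hat x^k\|_M^2+\tfrac12\min_{z\in C}\|Ax+\Sigma_k^{-1}y^k-z\|_{\Sigma_k}^2.
$$

### 2.1. Inexact proximal point

We begin with the fact from linear algebra on which the analysis rests.

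**Lemma 2.1.** *Given finitely many linear systems $Hw=h$ in the unknown $w\in\mathbb R^n$, there are $\kappa,\eta>0$ with the following property. If $\|Hx-h\|\le\eta$ for one of the systems and some $x$, then that system has a solution $\bar x$ with $\|x-\bar x\|\le\kappa\|Hx-h\|$.*

*Proof.* Take $\eta$ smaller than the positive number $\operatorname{dist}(h,\operatorname{range}H)$ for each unsolvable system. For a solvable system, take $\bar x=x-H^\dagger(Hx-h)$. ∎

Its first consequence is that the value of $f$ at a nearly stationary point is quadratically close to one of finitely many numbers.

**Lemma 2.2** (Uniform Łojasiewicz inequality). *There are a finite set $V\subset\mathbb R$ and constants $\kappa,\eta>0$ such that*

$$
\operatorname{dist}(f(x),V)\le\kappa\|v\|^2\qquad\text{whenever } v\in\partial\varphi(x)\text{ and }\|v\|\le\eta.
$$

*Proof.* Write $\Omega=\{w\mid Gw\le b\}$. For each set $J$ of row indices, let $P_J$ be the orthogonal projector onto $\ker G_J$, with $P_\emptyset=I$. Let $S_J$ be the solution set of the linear system

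$$
G_Jw=b_J,\qquad P_J\nabla f(w)=0. \tag{2.1}
$$

Since $f$ is quadratic, any $w,w'$ with $w-w'\in\ker G_J$ satisfy

$$
f(w)-f(w')=\tfrac12\langle\nabla f(w)+\nabla f(w'),w-w'\rangle=\tfrac12\langle P_J\nabla f(w)+P_J\nabla f(w'),w-w'\rangle. \tag{2.2}
$$

Hence $f$ is constant on each $S_J$, and $V:=\bigcup_Jf(S_J)$ is finite. Let $\kappa,\eta$ be given by Lemma 2.1 for the systems (2.1).

Now let $v\in\partial\varphi(x)$ with $\|v\|\le\eta$, and let $J$ index the constraints active at $x$. For $u\in\ker G_J$, both points $x\pm\tau u$ lie in $\Omega$ when $\tau$ is small. Thus $N_\Omega(x)\perp\ker G_J$, and so $P_J\nabla f(x)=P_Jv$. The residual of (2.1) at $x$ therefore has norm at most $\|v\|$, and Lemma 2.1 gives $\bar x\in S_J$ with $\|x-\bar x\|\le\kappa\|v\|$. By (2.2),

$$
|f(x)-f(\bar x)|=\tfrac12|\langle P_Jv,x-\bar x\rangle|\le\kappa\|v\|^2.\qquad∎
$$

The point $\bar x$ may lie outside $\Omega$, and $V$ may contain numbers that are not stationary values. This does no harm, because only the finiteness of $V$ is used. The next proof is the usual comparison of the remaining decrease with the decrease in one step, as in [14, 6]. The errors are absorbed into the merit function, as in [17].

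**Theorem 2.3** (Linear convergence of inexact PP [10, Thm. 2.5]). *Let $f$ be bounded below on the nonempty polyhedron $\Omega$, and let $M\succ0$ be arbitrary. Suppose that $x^0\in\mathbb R^n$ and*

$$
x^{k+1}\in\operatorname{prox}_\varphi(x^k+e^k),\qquad\|e^k\|=O(\rho^k),
$$

*for some $\rho\in(0,1)$. Then $(x^k)$ converges $R$-linearly to a stationary point of $\varphi$.*

*Proof.* Put $\Delta^k:=x^k+e^k-x^{k+1}$, so that $M\Delta^k\in\partial\varphi(x^{k+1})$ by (1.1). For $k\ge1$ we have $x^k\in\Omega$, and the minimality of $x^{k+1}$ gives

$$
f(x^{k+1})+\tfrac12\|\Delta^k\|_M^2\le f(x^k)+\tfrac12\|e^k\|_M^2.
$$

Choose $a>0$ such that $\tfrac12\|e^k\|_M^2+\rho^{2k}\le a(1-\rho^2)\rho^{2k}$ for all $k$. Then $\Phi_k:=f(x^k)+a\rho^{2k}$ satisfies

$$
\Phi_k-\Phi_{k+1}\ge\tfrac12\|\Delta^k\|_M^2+\rho^{2k}\qquad(k\ge1). \tag{2.3}
$$

Being bounded below, $\Phi_k$ decreases to a finite limit $\varphi_\star$. Consequently $\Delta^k\to0$ and $f(x^k)\to\varphi_\star$.

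For large $k$, Lemma 2.2 gives $\operatorname{dist}(f(x^{k+1}),V)\le\kappa\|M\Delta^k\|^2\to0$. Since $V$ is finite, $\varphi_\star$ belongs to $V$ and is eventually the element of $V$ nearest to $f(x^{k+1})$. With $c:=\max\{2\kappa\|M\|,a\}$, it follows from (2.3) that for large $k$

$$
\Phi_{k+1}-\varphi_\star\le\kappa\|M\Delta^k\|^2+a\rho^{2k}\le c\,(\Phi_k-\Phi_{k+1}).
$$

This rearranges to $\Phi_{k+1}-\varphi_\star\le\theta^2(\Phi_k-\varphi_\star)$, where $\theta:=\sqrt{c/(1+c)}<1$.

The left side of (2.3) is thus at most $\Phi_k-\varphi_\star=O(\theta^{2k})$. Hence $\Delta^k$ and $\rho^k$ are $O(\theta^k)$, and so is $x^{k+1}-x^k=e^k-\Delta^k$. Summing a geometric series shows that $(x^k)$ has a limit $x^\star\in\Omega$ with $\|x^k-x^\star\|=O(\theta^k)$. Finally, for every $w\in\Omega$,

$$
\langle M\Delta^k-\nabla f(x^{k+1}),\,w-x^{k+1}\rangle\le0.
$$

Letting $k\to\infty$ gives $-\nabla f(x^\star)\in N_\Omega(x^\star)$. ∎

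**Remark 2.4.** The proof does not use $Q+M\succ0$. In particular, it covers the case where $\operatorname{prox}_\varphi$ is multivalued and the Moreau envelope is nonsmooth.

### 2.2. Convergence of Algorithm 1

From now on $\Omega:=\{x\mid Ax\in C\}$. The proof in [10] represents the accepted iterates themselves as inexact PP iterates. This step needs an adjustment, because those iterates may be infeasible, whereas $\operatorname{prox}_\varphi$ takes its values in $\Omega$. We therefore move them to nearby feasible points at which their multipliers remain valid.

The next lemma does this. It is a variant of Hoffman's bound [11]. Its proof sets the small slacks to zero, as in the rounding procedures of linear programming (see, e.g., [19]).

**Lemma 2.5** (Rounding). *There are $\kappa,\eta>0$ such that, for all $x\in\mathbb R^n$ and $z\in C$ with $\|Ax-z\|\le\eta$, some $p\in\Omega$ satisfies*

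$$
\|p-x\|\le\kappa\|Ax-z\|\qquad\text{and}\qquad A^\top N_C(z)\subseteq N_\Omega(p).
$$

*Proof.* Write $C=\{z\mid Gz\le b\}$, with $\nu$ inequalities, and let $s(x):=b-GAx$ be the vector of slacks. Apply Lemma 2.1 to the systems $s_J(w)=0$ for $J\subseteq\{1,\dots,\nu\}$. Since $s$ is affine, we obtain $K\ge1$ and $\eta_0>0$ such that, whenever $\|s_J(x)\|_\infty\le\eta_0$, some $p$ satisfies

$$
s_J(p)=0,\qquad\max\{\|p-x\|,\ \|s(p)-s(x)\|_\infty\}\le K\|s_J(x)\|_\infty. \tag{2.4}
$$

For $J=\emptyset$ this means $p=x$.

Let $\omega:=\|G(Ax-z)\|_\infty$, and take $\eta$ so small that $\|Ax-z\|\le\eta$ implies $K^\nu\omega\le\eta_0$. Because $z\in C$, we have $s_j(x)\ge-\omega$ for every $j$, and $s_j(x)\le\omega$ for every $j$ active at $z$. Consider the nested sets

$$
J_t:=\{j\mid s_j(x)\le K^t\omega\},\qquad t=0,\dots,\nu+1.
$$

They have at most $\nu$ elements, so $J_t=J_{t+1}=:J$ for some $t\le\nu$. Then $\|s_J(x)\|_\infty\le K^t\omega\le\eta_0$, and we take $p$ from (2.4). The slacks indexed by $J$ vanish at $p$. The others exceed $K^{t+1}\omega$ at $x$ and change by at most that amount, so they stay positive. Hence $p\in\Omega$, and $\|p-x\|\le K^{\nu+1}\|G\|\,\|Ax-z\|$.

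Every constraint active at $z$ belongs to $J_0\subseteq J$, and so is active at $Ap$. For any $w\in\Omega$ it follows that $z+\tau A(w-p)\in C$ for small $\tau>0$. Each $y\in N_C(z)$ therefore satisfies $\langle A^\top y,w-p\rangle\le0$. ∎

**Theorem 2.6** ([10, Thm. 2.6]). *Assume that (QP) has a finite optimal value, that is, $\Omega\neq\emptyset$ and $f$ is bounded below on $\Omega$. The iterates of Algorithm 1 have the following properties.*

*(i) For every $k$,*

$$
\|\nabla f(x^{k+1})+A^\top y^{k+1}\|\le\delta_k+\|M(x^{k+1}-\hat x^k)\|\qquad\text{and}\qquad y^{k+1}\in N_C(z^{k+1}).
$$

*(ii) Infinitely many iterations are accepted, and $\|\hat x^{k+1}-\hat x^k\|\to0$. For any $\epsilon_{\rm p},\epsilon_{\rm d}>0$, some iteration $k$ satisfies*

$$
\|\nabla f(x^{k+1})+A^\top y^{k+1}\|\le\epsilon_{\rm d},\qquad y^{k+1}\in N_C(z^{k+1}),\qquad\|Ax^{k+1}-z^{k+1}\|\le\epsilon_{\rm p}.
$$

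*(iii) The sequence $(\hat x^k)$ converges to a stationary point of (QP). If $k_0<k_1<\cdots$ are the accepted iterations, then $(x^{k_i+1})_{i\in\mathbb N}$ converges to that point $R$-linearly.*

*Proof.* The optimality condition for $z^{k+1}$ is exactly $y^{k+1}\in N_C(z^{k+1})$. Together with $\|d^k\|\le\delta_k$, this gives (i).

*Every inner loop ends.* Suppose that no iteration $k\ge\bar k$ is accepted. For these $k$, the center $\hat x^k=\hat x$ and the tolerance $\varepsilon_k=\varepsilon>0$ are constant. Define

$$
L(x,z,y):=f(x)+\tfrac12\|x-\hat x\|_M^2+\langle y,Ax-z\rangle,\qquad D(y):=\inf_{x\in\mathbb R^n,\ z\in C}L(x,z,y).
$$

Evaluating $L$ at $(w,Aw)$ for a fixed $w\in\Omega$ shows that $D$ is bounded above.

For $k\ge\bar k$, the function $L(\cdot,\cdot,y^{k+1})$ is separable in $x$ and $z$. By (i), its $z$-part is minimized over $C$ at $z^{k+1}$. Its $x$-part is a quadratic with Hessian $B\succ0$ and gradient $d^k$ at $x^{k+1}$. Hence $D(y^{k+1})$ is finite, and

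$$
\begin{aligned}
D(y^{k+1})+\tfrac12\|d^k\|_{B^{-1}}^2&=L(x^{k+1},z^{k+1},y^{k+1})\\
&=L(x^{k+1},z^{k+1},y^k)+\|r^k\|_{\Sigma_k}^2\ \ge\ D(y^k)+\varepsilon^2.
\end{aligned} \tag{2.5}
$$

Since $d^k\to0$, this forces $D(y^k)\to\infty$, a contradiction.

*The accepted iterates converge.* Put $\xi^i:=x^{k_i+1}$, so that $\hat x^k=\xi^i$ for $k_i<k\le k_{i+1}$. The update rules give $\delta_{k_i}\le\rho^i\delta_0$, $\varepsilon_{k_i}\le\rho^i\varepsilon_0$ and $\Sigma_{k_i}\succeq\Sigma_{\min}$. Thus $d^{k_i}$ and $r^{k_i}$ are $O(\rho^i)$. For all large $i$, Lemma 2.5 applied to $(\xi^i,z^{k_i+1})$ provides $p^i\in\Omega$ with

$$
w^i:=p^i-\xi^i=O(\rho^i),\qquad A^\top y^{k_i+1}\in N_\Omega(p^i).
$$

Define $e^i:=M^{-1}(d^{k_{i+1}}+Bw^{i+1})-w^i$, which is also $O(\rho^i)$. Substituting $\xi^i=p^i-w^i$ and $\xi^{i+1}=p^{i+1}-w^{i+1}$ into the definition of $d^{k_{i+1}}$ gives

$$
M(p^i+e^i-p^{i+1})=\nabla f(p^{i+1})+A^\top y^{k_{i+1}+1}\in\partial\varphi(p^{i+1}).
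$$

As $B\succ0$, the converse of (1.1) yields $p^{i+1}\in\operatorname{prox}_\varphi(p^i+e^i)$. By Theorem 2.3, $(p^i)$ converges $R$-linearly to a stationary point, and so does $\xi^i=p^i-w^i$. The centers $\hat x^k$ have the same limit, which proves (iii).

In particular $\hat x^{k+1}-\hat x^k\to0$. Along the accepted iterations we have $x^{k+1}=\hat x^{k+1}$, so the bound in (i) tends to zero, as does $r^k$. This completes (ii). ∎

**Remark 2.7.** Inequality (2.5) is the classical dual ascent property of the method of multipliers [2, 16], with an error term. It does not use the requirement $\Sigma_{k+1}\succeq\Sigma_k$ at rejected iterations. Theorem 2.6 therefore holds for every sequence of penalties $\Sigma_k\succeq\Sigma_{\min}$, whether or not it is monotone or bounded.

## 3. Conclusion

We have proved the convergence theorem of [10] in full, for any polyhedral set $C$ and without monotonicity of the penalties. Weak duality ends the inner loops. The rest follows from applying a pseudoinverse estimate to two finite families of linear equations. One family controls the objective at nearly stationary points, and the other rounds nearly feasible points to feasible ones. Boundedness of the iterates and existence of a stationary point are consequences of the argument.

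## References

[1] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116:5–16, 2009.

[2] D. P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, 1982.

[3] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18:556–572, 2007.

[4] Y. Chen, S. Pan, and A. Qi. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392, 2026.

[5] Z. Chen and H. Lu. PDNQP: A GPU-based factorization-free method for large-scale nonconvex quadratic programming. arXiv:2609.19557, 2026.

[6] T. H. Cuong, Y. Lim, and N. D. Yen. Convergence of a solution algorithm in indefinite quadratic programming. arXiv:1810.02044, 2018.

[7] A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*. Springer, 2009.

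[8] M. Forti, P. Nistri, and M. Quincampoix. Convergence of neural networks for programming problems via a nonsmooth Łojasiewicz inequality. *IEEE Trans. Neural Netw.*, 17:1471–1486, 2006.

[9] M. Forti and A. Tesi. The Łojasiewicz exponent at an equilibrium point of a standard CNN is 1/2. *Int. J. Bifurcation Chaos*, 16:2191–2205, 2006.

[10] B. Hermans, A. Themelis, and P. Patrinos. QPALM: A proximal augmented Lagrangian method for nonconvex quadratic programs. *Math. Program. Comput.*, 14:497–541, 2022. Statement numbers refer to arXiv:2010.02653.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[12] G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.*, 18:1199–1232, 2018.

[13] Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM J. Optim.*, 2:43–54, 1992.

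[14] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.*, 46:157–178, 1993.

[15] P. Patrinos and H. Sarimveis. A new algorithm for solving convex parametric quadratic programs based on graphical derivatives of solution mappings. *Automatica*, 46:1405–1418, 2010.

[16] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1:97–116, 1976.

[17] T. Sun, H. Jiang, L. Cheng, and W. Zhu. A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations. arXiv:1709.04072, 2017.

[18] H. N. Tuan. Linear convergence of a type of iterative sequences in nonconvex quadratic programming. *J. Math. Anal. Appl.*, 423:1311–1319, 2015.

[19] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Math. Program.*, 57:325–335, 1992.

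[20] J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.*, 30:2272–2302, 2020.
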